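# Duality in generalized homogeneous programming and Corson's property (C)

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and problem setting

Duality for homogeneous programs goes back to Eisenberg [6] and Schechter [16]. Nozawa [13] allowed a concave-convex constraint function and proved two duality theorems, each resting on weak compactness or weak local compactness. We replace compactness by two weaker conditions. In the Banach space settings described below, we show that each of them is necessary.

Let $(X,Y)$ and $(Z,W)$ be separated dual pairs of real linear spaces. Topological terms refer to the weak topologies unless a norm is mentioned. Let $P\subset X$ and $Q\subset Z$ be closed convex cones with dual cones $P^\circ$ and $Q^\circ$. An extended real valued function is *closed sublinear* if its epigraph is a closed convex cone or is empty, and *closed superlinear* if its negative is closed sublinear. Let $f$ be closed sublinear on $X$, let $g$ be closed superlinear on $W$, and let $\Psi(x,w)$ be closed superlinear in $x$ and closed sublinear in $w$. Assume $f(0)=g(0)=\Psi(0,0)=0$. The programs of [13] are

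(HP) $\quad M=\inf\{f(x);\,x\in S\}$, where $S=\{x\in P;\ g(w)\le\Psi(x,w)$ for all $w\in Q^\circ\}$,

(DHP) $\quad M^*=\sup\{g(w);\,w\in S^*\}$, where $S^*=\{w\in Q^\circ;\ f(x)\ge\Psi(x,w)$ for all $x\in P\}$.

In §2 we define a value $\overline M$ with $M^*\le\overline M\le M$ by relaxing the constraints uniformly. It equals $M$ under a Slater condition in a Banach space, and also under the hypotheses of [13]. We also define level sets $K_E$ of the functions $f-\Psi(\cdot,w)$, and a condition (U) on approximate minimizers of these functions over $K_E$. Our results are the following.

* **Sufficiency (Theorem 1).** If (U) holds and $K_E$ is *averaging* (§3), then $M^*=\overline M$. Compact convex sets are averaging. So are all closed convex sets with Corson's property (C) in a Banach space, bounded or not. Both theorems of [13] follow.
* **The exact condition on the data (Theorem 2).** Let $W$ be a Banach space, $Z=W^*$, and let $K_E$ be averaging. Under boundedness assumptions on $f$ and $\Psi$ over $K_E$, (U) is necessary and sufficient for $M^*=\overline M$ to hold for every $g$ finite on $Q^\circ$. The assumptions hold when $X$ is a Banach space, $\Psi$ is bilinear and $K_E$ is bounded.
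* **The exact condition on the cone (Theorem 3).** Let $X$ be a Banach space and $Y=X^*$. Then (U) implies $M^*=\overline M$ for all programs over $P$ if and only if $P$ has property (C).

Without an additional assumption, $\overline M$ cannot be replaced by $M$ (Example 1).

For convex programs with infinitely many constraints, the compactness method was extended by Goberna, López and Volle [10]; see also [4, Corollary 3.2]. They assume that some Lagrangian has locally compact level sets and that the recession cone is a subspace. The form of that theorem for HP is Corollary 2 below.

The idea of using attainment in place of compactness comes from James's theorem and the minimax theorem of Simons [17]. Rodé [15] and Godefroy [11] proved that a norm separable James boundary generates its weak\* compact convex set in norm. This yields the sufficiency in Theorem 2 when, for example, $\Psi$ is bilinear, $Q=\{0\}$ and $f$ is the norm of a separable Banach space. See [1] for weakly countably determined boundaries and related nonseparable results, and [2] for one-sided versions. Those boundary theorems concern bilinear forms. In Theorem 1, $\Psi$ is only separately semicontinuous and may be unbounded on $K_E$, and minimizers need not exist.

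## 2. Reduction of HP and DHP to a Lagrangian

By [13, §2], $\Psi(x,w)$ is finite exactly when $\Psi(x,0)=0$ and $\Psi(0,w)=0$. If only the first equality holds, then $\Psi(x,w)=+\infty$. If only the second holds, then $\Psi(x,w)=-\infty$. Define the convex cones
$$X_0=\{x\in P;\ f(x)<+\infty,\ \Psi(x,0)=0\},\qquad W_0=\{w\in Q^\circ;\ g(w)>-\infty,\ \Psi(0,w)=0\}.$$
For $w\in W_0$ put $F_w=f-\Psi(\cdot,w)$ on $P$ and $F_w=+\infty$ outside $P$. This is a closed sublinear function with effective domain $X_0$. For $x\in X_0$, the function $w\mapsto F_w(x)$ is concave and upper semicontinuous on $W_0$.

Testing the constraints at $w=0$ and at $x=0$, we obtain
$$M=\inf\{f(x);\ x\in X_0,\ g\le\Psi(x,\cdot)\text{ on }W_0\},\qquad M^*=\sup_{w\in W_0}\ \inf_{x\in X_0}\,(F_w(x)+g(w)).$$

We use the following theorem of Fan, Glicksberg and Hoffman [8].

(FGH) *If finitely many real convex functions on a convex set are nowhere simultaneously less than $b$, then some convex combination of them is everywhere at least $b$.*

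**Lemma 1.** *If $b>M^*$ is real and $w_1,\dots,w_k\in W_0$, then some $x\in X_0$ satisfies $F_{w_i}(x)+g(w_i)<b$ for all $i$.*

*Proof.* Otherwise (FGH) and concavity give a convex combination $w$ of the $w_i$ with $F_w+g(w)\ge b$ on $X_0$. Then $M^*\ge b$. ∎

A nonempty set $T\subset W$ is *σ-convex* if $\sum\lambda_nw_n$ converges to a point of $T$ whenever $w_n\in T$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. Such a set is convex and bounded. Regrouping series shows that the convex hull of finitely many σ-convex sets is σ-convex. In the spirit of Duffin's subvalue [5], we put
$$\overline M=\sup_{T,\varepsilon}\ \inf\{f(x);\ x\in X_0,\ g\le\Psi(x,\cdot)+\varepsilon\text{ on }T\},$$
where $T\subset W_0$ is σ-convex and $\varepsilon>0$. Clearly $\overline M\le M$, and singletons $T$ give $M^*\le\overline M$.

Suppose that $W$ is a Banach space, $Z=W^*$, and $g$ is finite on $Q^\circ$. Then $W_0$ is closed, and its intersection with the unit ball is σ-convex. Hence
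$$\overline M=\lim_{\varepsilon\downarrow0}\ \inf\{f(x);\ x\in X_0,\ g(w)\le\Psi(x,w)+\varepsilon\|w\|\text{ for all }w\in W_0\}.\tag{2.1}$$
In this situation the *Slater condition* is that, for some $x_0\in X_0$ and $\eta>0$,
$$\Psi(x_0,w)\ge g(w)+\eta\|w\|\quad\text{for all }w\in W_0.\tag{2.2}$$
It implies $\overline M=M$. Indeed, if $x$ satisfies the constraints in (2.1), then $(\eta x+\varepsilon x_0)/(\eta+\varepsilon)\in S$, and we may let $\varepsilon\downarrow0$.

For a nonempty finite set $E\subset W_0$, put
$$K_E=\{x\in X;\ F_e(x)\le1\text{ for all }e\in E\},\qquad d(w)=\inf_{K_E}F_w .$$
The set $K_E$ is closed and convex, and $0\in K_E\subset X_0$. Our condition is:

**(U)** *The function $d$ is finite on $W_0$. For every σ-convex $T\subset W_0$, every $w\in T$ and every $\varepsilon>0$, there is $x\in K_E$ such that*
$$tF_v(x)+(1-t)d(u)\le d(w)+t\varepsilon$$
*whenever $w=(1-t)u+tv$ with $u,v\in T$ and $0<t<1$.*

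If $x$ minimizes $F_w$ on $K_E$, concavity gives this inequality with $\varepsilon=0$. So (U) holds if every $F_w$ attains its minimum on $K_E$. Example 2 shows that (U) is strictly weaker.

## 3. Averaging sets

A convex set has *property (C)* [3] if a family of its relatively closed convex subsets has a common point whenever every countable subfamily has one. The property passes to closed convex subsets. Lindelöf convex sets have it, and hence so do all separable and all reflexive Banach spaces. The space of continuous functions on the two arrows space has (C) without being weakly Lindelöf [14].

We call a convex set $B\subset X$ *averaging* if it has (C) and satisfies the following condition.

> Let $(\Omega,\mu)$ be a probability space, and let $\xi:\Omega\to B$ be any map, not necessarily measurable. Let $\varphi_n:X\to(-\infty,+\infty]$ be lower semicontinuous convex functions, and let $h_n:\Omega\to[0,\infty)$ be integrable with $\varphi_n\circ\xi\le h_n$ $(n=1,2,\dots)$. Then for each $\theta>1$ there is $\bar x\in B$ with $\varphi_n(\bar x)\le\theta\int h_n\,d\mu$ for all $n$.

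A set $\Omega'\subset\Omega$ of outer measure $m>0$ carries the trace probability $\mu'(\Delta\cap\Omega')=\mu^*(\Delta\cap\Omega')/m$. For measurable $h\ge0$ we have $\int h\,d\mu'\le m^{-1}\int h\,d\mu$. If $m=1$, the integrals of integrable functions are unchanged.

The next lemma gives a barycenter to a nonmeasurable map. Its first step uses the *core* of a vector function, which Geitz [9] and Talagrand [18] used for scalarly measurable maps.

**Lemma 2.** *Let $B$ be a bounded closed convex set with property (C) in a Banach space $X$. Let $\xi$ be any map from a probability space $(\Omega,\mu)$ into $B$. For $y\in X^*$ put*
$$\sigma(y)=\inf\Big\{\int h\,d\mu;\ h\text{ bounded and measurable},\ \langle\xi(\cdot),y\rangle\le h\text{ on }\Omega\Big\}.$$
*Then some $\bar x\in B$ satisfies $\langle\bar x,y\rangle\le\sigma(y)$ for all $y\in X^*$.*

*Proof.* Let $R$ bound the norm on $B$. The infimum defining $\sigma(y)$ is attained at the pointwise infimum of a minimizing sequence. For $\delta>0$ consider the convex set
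$$I_\delta=\{x\in B;\ \langle x,y\rangle\le\sigma(y)+\delta\|y\|\text{ for all }y\}.$$

*Step 1: $I_\delta\ne\emptyset$.* Suppose not. Let $H$ be the convex set of pairs $(y,h)$ with $\|y\|\le1$, $h$ measurable and $\langle\xi(\cdot),y\rangle\le h\le R$. For each $x\in B$, some pair in $H$ satisfies
$$\langle x,y\rangle>\int h\,d\mu+\delta.\tag{3.1}$$
By (FGH) and the convexity of $B$, for each nonempty finite $J\subset B$ a single pair satisfies (3.1) for all $x\in J$. Let $H_J$ be the set of second components of such pairs. These sets are convex and bounded in $L^2(\mu)$, and they decrease as $J$ increases. By weak compactness, their norm closures have a common element $h_0$.

The set $\Delta=\{h_0\le\int h_0\,d\mu\}$ has positive measure. Consider the closed convex hulls of $\xi(\Delta\setminus N)$, where $N$ runs through the null sets. Any countably many of them meet, so by (C) they have a common point $x$.

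Since $h_0$ lies in the closure of $H_{\{x\}}$, there are pairs $(y_k,h_k)\in H$ satisfying (3.1) at $x$, with $h_k\to h_0$ in $L^2$ and pointwise outside a null set $N$. The function $\psi=\limsup_k\langle\cdot,y_k\rangle$ is convex and Lipschitz. It is at most $\int h_0\,d\mu$ on $\xi(\Delta\setminus N)$, and hence at $x$. But (3.1) gives $\psi(x)\ge\int h_0\,d\mu+\delta$, a contradiction.

*Step 2: $\sup_{x\in I_\delta}\langle x,y\rangle\ge\sigma(y)$ for every $y$.* Let $h$ attain $\sigma(y)$, and let $0<\eta\le\delta$. The set
$$\Omega'=\{\omega;\ \langle\xi(\omega),y\rangle>h(\omega)-\eta\}$$
has outer measure one, since otherwise $h$ could be lowered by $\eta$ on a set of positive measure. Define $\sigma'$ from $\xi|_{\Omega'}$ and the trace probability. Then $\sigma'\le\sigma$ and $\sigma'(-y)\le\eta-\sigma(y)$. Step 1, applied on $\Omega'$ with $\eta$ in place of $\delta$, gives $x\in I_\delta$ with $\langle x,y\rangle\ge\sigma(y)-\eta-\eta\|y\|$. Let $\eta\downarrow0$.

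*Step 3.* For $x\in I_\delta$ and any $\delta'>0$, the Hahn–Banach theorem and Step 2 give
$$\operatorname{dist}(x,I_{\delta'})=\sup_{\|y\|\le1}\Big(\langle x,y\rangle-\sup_{I_{\delta'}}\langle\cdot,y\rangle\Big)\le\delta .$$
So we can choose $x_k\in I_{2^{-k}}$ with $\|x_{k+1}-x_k\|<2^{1-k}$. Their limit is the required point. ∎

**Proposition 1.** *A set $B\subset X$ is averaging in each of the following cases.*

(1) *$B$ is the union of an increasing sequence of compact convex sets.*

(2) *$X$ is a Banach space, $Y=X^*$, and $B$ is closed and convex and has property (C).*

*Proof.* In case (1), $B$ is Lindelöf and so has (C). Write $B$ as an increasing union of sets $B_k$. These are the given compact sets in case (1), and the intersections of $B$ with the closed balls of radius $k$ about $0$ in case (2).

First suppose $\xi(\Omega)\subset B_k$. We find $\bar x\in B_k$ with $\varphi_n(\bar x)\le\int h_n\,d\mu$ for all $n$.

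In case (1), for each $l$ the set
$$\{t\in\mathbb R^l;\ \text{some }x\in B_k\text{ has }\varphi_n(x)\le t_n\text{ for all }n\le l\}$$
is closed and convex. It contains every value of $(h_1,\dots,h_l)$, and hence the mean value. Compactness of $B_k$ now gives $\bar x$.

In case (2), take $\bar x$ from Lemma 2. If $\langle\cdot,y\rangle+c\le\varphi_n$, then $\min(h_n-c,k\|y\|)$ is a bounded measurable majorant of $\langle\xi(\cdot),y\rangle$. Thus $\langle\bar x,y\rangle+c\le\int h_n\,d\mu$. Take the supremum over all such affine minorants.

For general $\xi$, the sets $\xi^{-1}(B_k)$ increase to $\Omega$, so their outer measures tend to one. Apply the preceding result on one of them whose outer measure exceeds $1/\theta$. ∎

## 4. First duality theorem

The proof of the next lemma averages approximate minimizers belonging to randomly perturbed multipliers. Random perturbation of this kind goes back to Hannan [12] in the theory of repeated games.

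**Lemma 3.** *Let $B\subset X$ be averaging and let $T\subset W$ be σ-convex. Let $L:X\times T\to(-\infty,+\infty]$ be convex and lower semicontinuous in its first variable. Let $q:T\to\mathbb R$ be concave and upper semicontinuous with $q\le a<+\infty$, and let $\delta\ge0$. Suppose that for every $w\in T$ there is $x\in B$ such that*
$$tL(x,v)+(1-t)q(u)\le q(w)+t\delta\tag{4.1}$$
*whenever $w=(1-t)u+tv$ with $u,v\in T$ and $0<t<1$. Then*
$$\inf_{x\in B}\ \sup_{w\in T}L(x,w)\le a+\delta .$$

*Proof.* Fix $\varepsilon>0$. By (C), it suffices to find, for any sequence $(w_n)$ in $T$, a point $\bar x\in B$ with $L(\bar x,w_n)\le a+\delta+2\varepsilon$ for all $n$.

Let $\Lambda$ be the positive cone of $\ell^1$ with its norm topology. Write $e_n$ for the unit vectors and $|\lambda|=\sum\lambda_n$. Put $\Gamma(0)=0$ and, for $\lambda\ne0$,
$$w(\lambda)=|\lambda|^{-1}\sum\lambda_nw_n\in T,\qquad\Gamma(\lambda)=|\lambda|\,\big(q(w(\lambda))-a\big).$$
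Since $T$ is bounded, $w(\cdot)$ is continuous. So $\Gamma$ is finite, nonpositive, superlinear and upper semicontinuous on $\Lambda$. By Baire's theorem it is bounded below on a nonempty relatively open set. By homogeneity there are therefore $\alpha\in\Lambda$ and $j>0$ with
$$\Gamma(\alpha+e_n)\ge-j\quad\text{for all }n.$$

Choose $c_n>0$ with $\sum c_n(1-\Gamma(e_n))\le1$. Let $\mu$ be the product of the normalized Lebesgue measures on $\Omega=\prod_n(0,c_n)\subset\Lambda$. On $\Omega$ the norm and product topologies agree. Superadditivity and upper semicontinuity give
$$\Gamma(\omega)\ge\sum\omega_n\Gamma(e_n)\ge-1\qquad(\omega\in\Omega).$$
Hence
$$\Phi(\lambda)=\int\Gamma(\alpha+\lambda+\omega)\,d\mu(\omega)$$
is finite and nonpositive on $\Lambda$. It is upper semicontinuous by Fatou's lemma. Ekeland's principle [7] gives $\lambda\in\Lambda$ such that
$$\Phi(\lambda+se_n)\le\Phi(\lambda)+\varepsilon s\quad\text{for all }s>0\text{ and all }n.\tag{4.2}$$

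Write $p=p(\omega)=\alpha+\lambda+\omega$. The function $s\mapsto\Gamma(p+se_n)$ is finite and concave on $(-\omega_n,\infty)$. Let $h_n^-(\omega)\ge h_n^+(\omega)$ be its left and right derivatives at $0$. These are finite Borel functions. When the other coordinates of $\omega$ are fixed, they differ for only countably many values of $\omega_n$. So they agree almost everywhere, by Fubini's theorem.

With $m=j+1-\Gamma(\lambda)$ we have
$$h_n^+(\omega)\ge\Gamma(p+e_n)-\Gamma(p)\ge\Gamma(\alpha+e_n)+\Gamma(\lambda)+\Gamma(\omega)\ge-m .$$
The right difference quotients increase as $s\downarrow0$. Monotone convergence and (4.2) therefore give
$$\int h_n^-\,d\mu=\int h_n^+\,d\mu\le\varepsilon .$$

For each $\omega$ choose $\xi(\omega)\in B$ satisfying (4.1) at $w=w(p)$. For $0<s<\omega_n$, take $u=w(p-se_n)$, $v=w_n$ and $t=s/|p|$. Subtracting $a$ from (4.1) and multiplying by $|p|$, we get
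$$s\big(L(\xi(\omega),w_n)-a\big)+\Gamma(p-se_n)\le\Gamma(p)+s\delta .$$
Dividing by $s$ and letting $s\downarrow0$ gives $L(\xi(\omega),w_n)-a-\delta\le h_n^-(\omega)$.

Finally, apply the averaging property with
$$\varphi_n=L(\cdot,w_n)-a-\delta+m,\qquad h_n=h_n^-+m,\qquad\theta=\frac{m+2\varepsilon}{m+\varepsilon}.$$
This yields $\bar x$. ∎

**Theorem 1.** *Assume that, for some nonempty finite $E\subset W_0$, the set $K_E$ is averaging and (U) holds. Then $M^*=\overline M$.*

*In particular, this is so if $X$ is a Banach space, $Y=X^*$, $P$ has property (C), and (U) holds for some $E$.*

*Proof.* We may assume $M^*<+\infty$. Let $b>M^*$ be real, and choose $r>0$ with $r\ge b-g(e)$ for all $e\in E$. Put $q=rd+g$. This function is finite, concave and upper semicontinuous on $W_0$.

Given $w\in W_0$, apply Lemma 1 to $E\cup\{w\}$. The resulting point $x$ lies in $rK_E$, and so $q(w)\le F_w(x)+g(w)<b$.

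Let $T\subset W_0$ be σ-convex and let $\varepsilon>0$. Choose $k>0$ with $b+\varepsilon-rd(0)\le k\varepsilon$, and let $T'$ be the convex hull of $\{0\}\cup kT$. By (U) and the concavity of $g$, the function $L(x,w)=rF_w(x)+g(w)$ satisfies (4.1) on $K_E\times T'$ with $\delta=\varepsilon/2$. Lemma 3 gives $x\in rK_E$ such that
$$f(x)+g(w)-\Psi(x,w)\le b+\varepsilon\quad\text{for all }w\in T'.$$
At $w=0$ this says $f(x)\le b+\varepsilon$. Since $f(x)\ge rd(0)$, we also have, for $w\in T$,
$$k\big(g(w)-\Psi(x,w)\big)\le b+\varepsilon-rd(0)\le k\varepsilon .$$
As $T$ and $\varepsilon$ are arbitrary, $\overline M\le b$. The last assertion follows from Proposition 1. ∎

Call a net $(x_\alpha)$ in $X_0$ an *asymptotic solution* if $\limsup f(x_\alpha)\le M^*$ and
$$\limsup_\alpha\ \sup_{w\in T}\big(g(w)-\Psi(x_\alpha,w)\big)\le0\quad\text{for every σ-convex }T\subset W_0.$$

**Corollary 1.** *Under the assumptions of Theorem 1 the following hold.*

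(1) *If $W$ is a Banach space, $Z=W^*$, $g$ is finite on $Q^\circ$ and (2.2) holds, then $M=M^*$.*

(2) *If $M^*<+\infty$, an asymptotic solution exists. If it has a cluster point, then $M=M^*$ and that point solves HP.*

*Proof.* Part (1) follows from $\overline M=M$. For (2), index approximate solutions by the directed set of triples $(b,T,\varepsilon)$ with $b>M^*$. By semicontinuity, a cluster point $x\in P$ satisfies $f(x)\le M^*$ and $g\le\Psi(x,\cdot)$ on $W_0$. Hence $x\in S$. ∎

We now recover the known results.

**Corollary 2** (cf. [10], [4]). *Suppose that $K_{\{w_0\}}$ is locally compact for some $w_0\in W_0$, and that $N=\{x;\ F_w(x)\le0\text{ for all }w\in W_0\}$ is a linear subspace. Then $M=M^*$, and HP has an optimal solution if $S\ne\emptyset$.*

*Proof.* Choose a continuous seminorm $\nu$ such that $H=K_{\{w_0\}}\cap\{\nu\le1\}$ is compact. The closed subspace $N$ is then locally compact, hence finite dimensional. Let $X_1$ be a closed complement of $N$. Every $F_w$ is invariant under translations by $N$.

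At each point of the compact set $H\cap X_1\cap\{\nu=1\}$, some $F_w$ is positive. So there are a finite set $E\ni w_0$ and $\delta\in(0,1]$ such that $\max_{e\in E}F_e\ge\delta$ on that set. By homogeneity, $G=K_E\cap X_1$ is contained in $\delta^{-1}H$ and is therefore compact.

Now $K_E=G+N$ is averaging by Proposition 1, and every $F_w$ attains its minimum on it. The case $M^*=+\infty$ is trivial. Otherwise, project an asymptotic solution onto $X_1$ along $N$. The result is again an asymptotic solution, and it eventually lies in a fixed multiple of $G$. Corollary 1 (2) applies. ∎

REMARK. Under the hypotheses of [13, Theorem 2], $K_{\{0\}}\subset P$ is locally compact and $N=\{0\}$. So that theorem follows from Corollary 2.

For [13, Theorem 1], put $Y_w=\partial f(0)-P^\circ-A^*w$ in the notation of that paper. For $w\in W_0$, the support function of $Y_w$ is $F_w$. Condition [13, (3.2)] says that $Y_{w_0}$ is a Mackey neighborhood of $0$ for some $w_0\in W_0$. Then $K_{\{w_0\}}$ is compact and $N=\{0\}$, so Corollary 2 applies without [13, (3.1)].

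That theorem also asserts that $M^*$ is the supremum of $g$ over those $w\in Q^\circ$ with $0\in Y_w$. This follows too. For $w\in S^*\cap W_0$, the origin lies in the closure of $Y_w$, and so
$$0\in tY_{w_0}+(1-t)Y_w\subset Y_{tw_0+(1-t)w}\qquad(0<t<1).$$
Let $t\downarrow0$ and use the concavity of $g$.

EXAMPLE 1. In general $\overline M$ cannot be replaced by $M$ in Theorem 1. Let $X=\ell^1$ with its positive cone $P$, and let $Y=\ell^\infty$, $Z=W=\mathbb R^3$ and $Q=\{0\}$. Put $f(x)=\sum x_j$, $g(w)=w_1$ and $\Psi(x,w)=\langle Ax,w\rangle$, where
$$Ae_1=(1,-1,0),\qquad Ae_j=(1,j^{-1},j^{-2})\quad(j\ge2).$$
The sequence $\langle Ae_j,w\rangle-w_1$ tends to zero and has a nonnegative term, so it has a largest term. Thus each $F_w$ attains its minimum on $K_{\{0\}}$. Here $M^*=\overline M=1$, but $S=\emptyset$.

## 5. Second duality theorem

In this section $W$ is a Banach space, $Z=W^*$, and $g$ ranges over the closed superlinear functions with $g(0)=0$ that are finite on $Q^\circ$. The objects $W_0$, $F_w$ and $K_E$ then do not depend on $g$. We assume:

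(5.1) *$f$ is bounded below on $K_E$. There is a constant $c$ such that, for all $x\in K_E$ and $w\in W_0$, some $z\in Z$ with $\|z\|\le c$ satisfies $\langle z,\cdot\rangle\le\Psi(x,\cdot)$ on $W_0$, with equality on $E\cup\{w\}$.*

This holds in each of the following cases.

(a) $X$ is a Banach space, $Y=X^*$, $\Psi(x,w)=\langle Ax,w\rangle$ with $A$ bounded, and $K_E$ is bounded. Take $z=Ax$. Note that $K_{\{w_0\}}$ is bounded when [13, (3.2)] holds with the norm topology in place of the Mackey topology.

(b) $E=\{0\}$, $f$ is bounded below on $K_E$, and the functions $\Psi(x,\cdot)$, $x\in K_E$, are $c$-Lipschitz on $W_0$. Apply the Hahn–Banach theorem to the sublinear extension $v\mapsto\inf_{u\in W_0}(\Psi(x,u)+c\|v-u\|)$.

**Theorem 2.** *Let $W$ be a Banach space and $Z=W^*$. Assume that $K_E$ is averaging and that (5.1) holds. Then the following are equivalent.*

(1) *$M^*=\overline M$ for every $g$ that is finite on $Q^\circ$.*

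(2) *$M^*=\overline M$ for every continuous linear $g$.*

(3) *For each $w\in W_0$ there are $b\in\mathbb R$ and $z\in Z$ with $b-\langle z,w\rangle=d(w)$ such that, for every $\varepsilon>0$, some $x\in K_E$ satisfies*
$$f(x)\le b+\varepsilon,\qquad\Psi(x,v)\ge\langle z,v\rangle-\varepsilon\|v\|\quad(v\in W_0).\tag{5.2}$$

(4) *Condition (U) holds.*

*If some $x_0\in X_0$ satisfies $\Psi(x_0,\cdot)\ge\|\cdot\|$ on $W_0$, then $\overline M$ may be replaced by $M$ in (1) and (2).*

In case (a) with $Q=\{0\}$, condition (3) says that each $F_w$ has at least one minimizing sequence $(x_k)$ in $K_E$ for which $(Ax_k)$ converges in norm.

*Proof.* By (5.1), $d$ is finite. Theorem 1 gives (4)⇒(1), and (1)⇒(2) is trivial.

(2)⇒(3). Let $(x_k)$ be a minimizing sequence for $F_w$ on $K_E$. Choose $z_k$ for $(x_k,w)$ by (5.1). The sequence $(f(x_k),z_k)$ is bounded, so it has a weak\* cluster point $(b,z)$. We have
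$$b-\langle z,w\rangle=d(w),\qquad b-\langle z,e\rangle\le1\quad(e\in E).$$

Take $g=\langle z,\cdot\rangle$. For $v\in S^*$ we have $\langle z_k,v\rangle\le\Psi(x_k,v)\le f(x_k)$, and so $M^*\le b$. By (2) and (2.1), for each $\varepsilon>0$ some $x\in X_0$ satisfies (5.2). Put $\theta=1+\varepsilon(1+\max_{e\in E}\|e\|)$. Then $x/\theta\in K_E$, and $x/\theta$ satisfies (5.2) with an error that tends to zero with $\varepsilon$.

(3)⇒(4). Put $\zeta(v)=b-\langle z,v\rangle$. By (5.2),
$$F_v(x)\le\zeta(v)+\varepsilon(1+\|v\|)\qquad(v\in W_0).$$
Since $\varepsilon$ is arbitrary, $d\le\zeta$ on $W_0$. If $w=(1-t)u+tv$, it follows that
$$tF_v(x)+(1-t)d(u)\le\zeta(w)+t\varepsilon(1+\|v\|)=d(w)+t\varepsilon(1+\|v\|).$$
Every σ-convex set is norm bounded, so (U) follows.

For the last assertion, every $g$ has a continuous linear majorant. Hence a multiple of $x_0$ satisfies (2.2). ∎

EXAMPLE 2. Let $X=\ell^1(\mathbb N\times\mathbb N)$ and $W=c_0$, paired with their duals, and let $P$ and $Q$ be the positive cones. Put
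$$f(x)=\sum_{i,j}x_{ij},\qquad\Psi(x,w)=\sum_{i,j}(1-2^{-j})x_{ij}w_i,\qquad E=\{0\}.$$
If $w\ge0$ and $\|w\|\le1$, condition (3) holds with $b=0$, $z=0$ and $x=0$. If $\|w\|=w_i>1$, it holds with $b=1$, $z=e_i$ and $x=e_{ij}$ for large $j$, although $F_w$ has no minimizer on $K_E$.

For $g(w)=\sum2^{-i}w_i$ we have $M=M^*=1$, and neither program has an optimal solution. So no theorem whose conclusion includes attainment applies, whatever the pairings.

EXAMPLE 3. Consider the familiar game of naming the larger integer. Let $X=W=\ell^1$ and $Y=Z=\ell^\infty$, with the positive cones, and put
$$f(x)=\sum x_j,\qquad g(w)=\sum w_i,\qquad\Psi(x,w)=\sum_iw_i\Big(\sum_jx_j+\sum_{j\ge i}x_j\Big).$$
All the standing assumptions of Theorem 2 hold with $E=\{0\}$, and so does (2.2). Yet $M=1$ and $M^*=1/2$. Thus (U) cannot be omitted, and the norm topology cannot simply replace the Mackey topology in [13, Theorem 1].

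## 6. Necessity of property (C)

**Theorem 3.** *Let $P$ be a closed convex cone in a Banach space $X$, and let $Y=X^*$. The following are equivalent.*

(1) *$P$ has property (C).*

(2) *$M^*=\overline M$ for all $Z,W,Q,\Psi,f,g$ such that (U) holds for some $E$.*

(3) *$M^*=M$ for all data with the following properties: $W$ is a Banach space and $Z=W^*$; $g$ is continuous and linear; (2.2) holds; and, for $E=\{0\}$, the set $K_E$ is bounded, (5.1) holds, and every $F_w$ attains its minimum on $K_E$.*

*Proof.* Theorem 1 gives (1)⇒(2). Since attainment implies (U) and (2.2) implies $\overline M=M$, we have (2)⇒(3). Suppose that $P$ fails (C). We construct data violating (3).

Call a family of nonempty closed convex subsets of $P$ *free* if it is closed under countable intersections and has empty intersection. A free family exists. If a closed convex set meets every member of a free family, its intersections with the members again form a free family.

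*Normalization.* Some closed ball about $0$ of integer radius meets every member. Otherwise, countably many members would have empty intersection. Also, some member omits $0$. After intersecting with this ball and this member, we may assume that there are $R>0$ and $y_0\in X^*$ with $\|x\|\le R$ and $\langle x,y_0\rangle\ge1$ on every member $V$.

The cones $\mathbb R_+V$ are closed and convex. No ray from $0$ meets all members, because its intersections with them would be compact sets with the finite intersection property. So the sets $\mathbb R_+V\cap\{\langle\cdot,y_0\rangle=1\}$ and their countable intersections form a free family $\mathcal V_1$. On its members, $\|x\|\le R$ and $\langle x,y_0\rangle=1$.

*Uniformity* (this step is Pol's argument [14]). We claim that there are $\eta>0$ and a free family $\mathcal V$, whose members are subsets of members of $\mathcal V_1$, such that
$$\sup_{V\in\mathcal V}\operatorname{dist}(x,V)\ge\eta\quad\text{for all }x\in X.\tag{6.1}$$
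If not, choose inductively $x_k$ with $\sup_{V\in\mathcal V_k}\operatorname{dist}(x_k,V)<2^{-k}$. Let $\mathcal V_{k+1}$ consist of the intersections of the members of $\mathcal V_k$ with the closed ball of center $x_k$ and radius $2^{-k}$. Then $(x_k)$ is a Cauchy sequence whose limit lies in every member of $\mathcal V_1$, which is impossible.

Let $\langle x,y_0\rangle=1$, $u\in V\in\mathcal V$ and $s\ge0$. Then $|1-s|\le\|y_0\|\,\|x-su\|$, and so
$$\|x-u\|\le(1+R\|y_0\|)\,\|x-su\|.$$
With $\eta'=\eta/(1+R\|y_0\|)$, (6.1) gives
$$\sup_{V\in\mathcal V}\operatorname{dist}(x,\mathbb R_+V)\ge\eta'\quad\text{whenever }\langle x,y_0\rangle=1.\tag{6.2}$$
Taking $x$ in a member shows that $\eta'\le R$.

*The programs.* Let $P_0=\{x\in P;\ \|x\|\le R\langle x,y_0\rangle\}$. Put $f=\langle\cdot,y_0\rangle$ on $P_0$ and $f=+\infty$ elsewhere. Let $W=\ell^1(\mathcal V)$ and $Z=\ell^\infty(\mathcal V)$, let $Q$ be the positive cone, and put $g(w)=\sum_Vw_V$. With $\kappa=R+1$, define
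$$\Psi(x,w)=\sum_Vw_V\big(\kappa\langle x,y_0\rangle-\operatorname{dist}(x,\mathbb R_+V)\big)\quad(w\in Q^\circ),$$
and $\Psi(x,w)=+\infty$ for $w\notin Q^\circ$. These data satisfy the assumptions of §1, with $X_0=P_0$ and $W_0=Q^\circ$.

The set $K_{\{0\}}$ is bounded, and (5.1) holds by case (b). Any $x_0\in P_0$ with $\langle x_0,y_0\rangle=2$ satisfies $\Psi(x_0,w)\ge2\|w\|=g(w)+\|w\|$ on $Q^\circ$. This is (2.2).

For $x\in P_0$ and $w\in Q^\circ$,
$$F_w(x)\ge(1-\kappa\|w\|)\langle x,y_0\rangle .$$
The support of $w$ is countable, so some member of $\mathcal V$ is contained in every $V$ with $w_V>0$. Equality holds at each point $x_w$ of that member. Hence $F_w$ attains its minimum on $K_{\{0\}}$, at $0$ or at $x_w$. It also follows that
$$S^*=\{w\in Q^\circ;\ \|w\|\le1/\kappa\},\qquad M^*=1/\kappa .$$

On the other hand, let $x\in S\cap P_0$. Then $x\ne0$, and $\kappa f(x)-\operatorname{dist}(x,\mathbb R_+V)\ge1$ for every $V$. By (6.2) and homogeneity, $(\kappa-\eta')f(x)\ge1$. Therefore
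$$M\ge\frac1{\kappa-\eta'}>\frac1\kappa=M^*,$$
and (3) fails. ∎

The function $\Psi$ in this construction is not linear in $x$. We do not claim that (C) is necessary for each individual cone when only bilinear $\Psi$ are admitted.

## References

[1] B. Cascales, M. Muñoz and J. Orihuela: *James boundaries and σ-fragmented selectors*, Studia Math. **188** (2008), 97–122.

[2] B. Cascales, J. Orihuela and A. Pérez: *One-side James' compactness theorem*, arXiv:1508.00496.

[3] H.H. Corson: *The weak topology of a Banach space*, Trans. Amer. Math. Soc. **101** (1961), 1–15.

[4] N. Dinh, M.A. Goberna, M.A. López and M. Volle: *Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality*, arXiv:2106.09299.

[5] R.J. Duffin: *Infinite programs*, in Linear inequalities and related systems, Princeton Univ. Press, 1956, 157–170.

[6] E. Eisenberg: *Duality in homogeneous programming*, Proc. Amer. Math. Soc. **12** (1961), 783–787.

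[7] I. Ekeland: *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[8] K. Fan, I. Glicksberg and A.J. Hoffman: *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. **8** (1957), 617–622.

[9] R.F. Geitz: *Geometry and the Pettis integral*, Trans. Amer. Math. Soc. **269** (1982), 535–548.

[10] M.A. Goberna, M.A. López and M. Volle: *Primal attainment in convex infinite optimization duality*, J. Convex Anal. **21** (2014), 1043–1064.

[11] G. Godefroy: *Boundaries of a convex set and interpolation sets*, Math. Ann. **277** (1987), 173–184.

[12] J. Hannan: *Approximation to Bayes risk in repeated play*, in Contributions to the theory of games III, Princeton Univ. Press, 1957, 97–139.

[13] R. Nozawa: *Duality in generalized homogeneous programming*, Osaka J. Math. **20** (1983), 899–910.

[14] R. Pol: *On a question of H.H. Corson and some related problems*, Fund. Math. **109** (1980), 143–154.

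[15] G. Rodé: *Superkonvexität und schwache Kompaktheit*, Arch. Math. **36** (1981), 62–72.

[16] M. Schechter: *Sufficient conditions for duality in homogeneous programming*, J. Optimization Theory Appl. **23** (1977), 389–400.

[17] S. Simons: *Maximinimax, minimax, and antiminimax theorems and a result of R.C. James*, Pacific J. Math. **40** (1972), 709–718.

[18] M. Talagrand: *Pettis integral and measure theory*, Mem. Amer. Math. Soc. **51** (1984), no. 307.
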